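\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm D_{\mathrm{TV}}}

\title{The Worst-Case Loss of Every Policy under\\ Adversarial State Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who perturbs the observations of a reinforcement learning agent can lower its return. Zhang et al.\ (2020) bounded this loss by the squared horizon times the largest total variation distance between a clean and a perturbed action distribution. That bound has the right order for some policies and is polynomially loose for others. We determine the worst-case loss over all environments for \emph{every} policy, every family of perturbation sets and every discount factor, up to a factor of $33$. The state and action spaces are arbitrary, provided there are at least three states. The answer is given by a convex program in a penalized total variation distance. It implies the total variation, Hellinger, KL and likelihood-ratio bounds up to constants, and can be polynomially smaller than all of them at once. For action probabilities bounded away from zero and horizon $H$, the loss is governed by the sum of the $\lfloor\sqrt H\rfloor$ largest per-state distances. We also give matching bounds for robust policies that are known to be near-optimal.
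\end{abstract}

\section{Introduction}

A reinforcement learning agent acts on what it observes, and its observations can be corrupted by faulty sensors or by an attacker. Zhang et al.~\cite{zhang} modeled this situation as a state-adversarial Markov decision process (SA-MDP), in which the true state $s$ may be reported as any $\hat s$ in a set $B(s)$. Their Theorem~5 bounds the resulting loss using only the policy $\pi$ and the sets $B(s)$. For rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, and with the constant as corrected in~\cite{andam}, it reads
\begin{equation}\label{eq:old}
V_\pi(s)-\tilde V_{\pi\circ\nu}(s)\le H^2\delta,
\qquad
\delta:=\sup_{s}\sup_{\hat s\in B(s)}\TV\big(\pi(\cdot|s),\pi(\cdot|\hat s)\big),
\end{equation}
for every adversary $\nu$. No knowledge of the dynamics is needed, which is why \eqref{eq:old} is the standard justification for robustness regularizers.

The best bound in terms of $\delta$ and $H$ is known~\cite{lobel}. However, $\delta$ discards two kinds of information. It does not distinguish a small reweighting of common actions from the appearance of an action that the policy never takes. It also does not record how many states are vulnerable, or by how much. We therefore ask: \emph{given $\pi$, $B$ and $\gamma$, how large can the loss be?} The answer is the best possible bound that, like \eqref{eq:old}, holds in all environments. Our contributions are as follows.

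\begin{itemize}
\item We define a quantity $\Lambda(\pi)\le H\delta$ and replace the right side of \eqref{eq:old} by $H\min\{1,\Lambda(\pi)\}$. The bound also has a form averaged over clean trajectories (Theorem~\ref{thm:upper}).
\item We show that this bound is optimal for each policy separately. For every $\pi$, $B$ and $\gamma$, the worst-case loss over environments \emph{on the given state space} is at least $1/33$ of it (Theorem~\ref{thm:main}). This is our main result.
\item We evaluate $\Lambda$ for finite action sets and for Gaussian policies (Theorems~\ref{thm:finite} and~\ref{thm:gauss}), and determine how much near-optimality of $\pi$ reduces the loss when $\Lambda\le1/2$ (Theorem~\ref{thm:near}).
\end{itemize}

\section{Related Work}

\paragraph{Loss Bounds for SA-MDPs}
The proof of \eqref{eq:old} in~\cite{zhang} rests on the policy comparison bounds of~\cite{kakade,achiam}. Andam et al.~\cite{andam} corrected its constant and replaced the maximum over states by an average under the clean policy. The tight simulation lemma of Lobel and Parr~\cite{lobel} improves the right side of \eqref{eq:old} to $H^2\delta/(1+\gamma H\delta)$. There, tightness means that one instance attains the bound for each $\delta$. Other approaches use information about the environment, through a worst-case critic~\cite{liang} or through rollouts of a smoothed policy~\cite{kumar}.

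\paragraph{Bounds in Other Divergences}
KL divergence and squared Hellinger distance accumulate at most linearly along a trajectory. This fact is used in imitation learning~\cite{foster} and in trust region analysis~\cite{li}, and here it gives a loss of order $H^{3/2}$ times the largest Hellinger distance. The same exponent arises from the total variance argument of Azar et al.~\cite{azar}. A separate line of work bounds the change in a stationary distribution or a normalized value by the number of states times the \emph{relative} error of the transition probabilities~\cite{ocinneide,solan,chatterjee}. Our upper bound combines the total variation, variance and relative error mechanisms, none of which is new by itself. Our lower bound shows that their best combination, chosen state by state, cannot be improved for any policy beyond a constant factor.

\paragraph{Testing with Finite Memory}
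An environment with a large loss acts as an automaton that distinguishes clean actions from attacked ones. Hellman and Cover~\cite{hellman} introduced randomized walks on a line of states as optimal finite-memory tests; see~\cite{berg} for a survey. Our hard environments are also such walks. In testing, every memory state samples from the same pair of distributions. Here each state comes with its own prescribed pairs, and the walk must spend the right amount of time at each state. We control these times with discrete versions of Tanaka's formula and the occupation time formula~\cite{revuz}.

\section{Methodology}

\subsection{Worst-Case Loss in an SA-MDP}

\paragraph{Notations}
The state space $\cS$ and the action space $\cA$ are measurable spaces, and singletons of $\cS$ are measurable. We fix $0<\gamma<1$, $H=1/(1-\gamma)$, a stationary policy $\pi_s=\pi(\cdot|s)$, and sets $B(s)\subseteq\cS$ with $s\in B(s)$. An \emph{environment} consists of a transition kernel $p(\cdot|s,a)$ and a measurable reward $R(s,a,s')\in[0,1]$. Other bounded rewards are handled by an affine change of scale.

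An \emph{adversary} is a measurable map with $\nu(s)\in B(s)$. Under attack the agent draws its action from $\pi_{\nu(s)}$, while rewards and transitions use the true state $s$. The expected discounted returns without and with the attack are $V_\pi$ and $\tilde V_{\pi\circ\nu}$. For finite $\cS$ the adversary faces a finite MDP~\cite[Lemma~1]{zhang}, so randomization and memory would not make it stronger.

A \emph{test} is a measurable function $f:\cA\to[0,1]$. For a distribution $P$ on $\cA$ we write $Pf=\int f\,dP$ and
\[
m_P(f)=P(f-Pf)_+=\tfrac12P|f-Pf| .
\]
A sum of nonnegative numbers over $\cS$ is the supremum of its finite subsums.

\begin{definition}[Worst-Case Loss]
\[
L(\pi)=\frac1H\sup_{(R,p)}\ \sup_\nu\ \sup_{s}\big\{V_\pi(s)-\tilde V_{\pi\circ\nu}(s)\big\}\in[0,1].
\]
\end{definition}

Total variation is the largest change in the mean of a test. We modify it by charging the test for its fluctuations under the clean distribution.

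\begin{definition}[Penalized Total Variation]\label{def:pen}
For $\kappa,\lambda\ge0$, let
\[
D_{\kappa,\lambda}(P,Q)=\sup_{\text{tests }f}\big\{Pf-Qf-\kappa\,m_P(f)-\lambda\Var_P(f)\big\},
\qquad
D_s(\kappa,\lambda)=\sup_{\hat s\in B(s)}D_{\kappa,\lambda}(\pi_s,\pi_{\hat s}).
\]
The \emph{sensitivity} of $\pi$ is
\begin{equation}\label{eq:Lambda}
\Lambda(\pi)=\inf_{(\kappa_s)_{s\in\cS}\ge0,\ \lambda\ge0}
\Big\{\sum_{s}\kappa_s+\lambda+H\sup_s D_s(\kappa_s,\lambda)\Big\}.
\end{equation}
\end{definition}

We have $0\le D_{\kappa,\lambda}\le D_{0,0}=\TV$. As a supremum of affine functions with slopes in $[-1,0]$, the function $D_s$ is convex, nonincreasing, and $1$-Lipschitz in each argument. In particular \eqref{eq:Lambda} is a convex program. It involves only $\pi$, $B$ and $\gamma$.

\paragraph{Analysis of the Worst-Case Loss}
We begin with an upper bound in a fixed environment. Let $d_{s_0}=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot\mid s_0,\pi)$ be the clean discounted state distribution.

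\begin{theorem}[Upper bound]\label{thm:upper}
For every environment, adversary $\nu$, initial state $s_0$, and all $(\kappa_s)\ge0$ and $\lambda\ge0$,
\[
\frac{V_\pi(s_0)-\tilde V_{\pi\circ\nu}(s_0)}H
\le\sum_s\kappa_s+\lambda+H\,\E_{s\sim d_{s_0}}\big[D_s(\kappa_s,\lambda)\big].
\]
If the integrand is not measurable, the expectation is an outer expectation.
\end{theorem}

With all penalties zero and $B(s)=\{s,\nu(s)\}$, this is the bound of~\cite{andam}. The improvement comes from the fact that the penalties are not multiplied by $H$. A bounded value process can accumulate only a bounded total variance, and only a bounded absolute deviation at any single state. The next theorem shows that no further constraint matters.

\begin{theorem}[Characterization for every policy]\label{thm:main}
Let $|\cS|\ge3$. For every $\pi$, $B$ and $\gamma$,
\[
\frac1{33}\min\{1,\Lambda(\pi)\}\ \le\ L(\pi)\ \le\ \min\{1,\Lambda(\pi)\}.
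\]
More precisely, if $\Lambda=\Lambda(\pi)>0$, then $L(\pi)\ge\max\big\{\Lambda/(3\Lambda+30),\ 1-6\Lambda^{-1/3}\big\}$.
\end{theorem}

Any bound that holds in all environments is at least $L(\pi)$. So no such bound, whatever features of $\cS$, $\pi$, $B$ and $\gamma$ it uses, improves on ours by more than a factor of $33$ for even one policy.

The proof builds a hard environment from the tests in Definition~\ref{def:pen}. It arranges vulnerable states on an interval, gives each a share of the interval according to the penalty $\kappa_s$ that it needs, and lets the tests drive a random walk. Details are in Appendix~\ref{app:lower}.

Each earlier type of bound corresponds to a particular choice in \eqref{eq:Lambda}.

\begin{proposition}\label{prop:old}
\begin{enumerate}
\item[(a)] $\Lambda(\pi)\le H\delta$.
\item[(b)] If $\int(\sqrt{d\pi_s}-\sqrt{d\pi_{\hat s}})^2\le h^2$ for all $s$ and $\hat s\in B(s)$, then $\Lambda(\pi)\le2\sqrt H\,h+Hh^2$.
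\item[(c)] If $\pi_{\hat s}\ll\pi_s$ and $|d\pi_{\hat s}/d\pi_s-1|\le\rho_s$ for all $s$ and $\hat s\in B(s)$, then $\Lambda(\pi)\le2\sum_s\rho_s$.
\end{enumerate}
\end{proposition}

Part (b) gives $L(\pi)\le3\sqrt H\,h$. It applies whenever the KL divergence, in either direction, is at most $h^2$.

\subsection{Finite Action Sets: A Case Study on Categorical Policies}

In this subsection and the next, $\cS$ is finite with $|\cS|\ge3$, and $N=\lfloor\sqrt H\rfloor$. For nonnegative numbers $(x_s)$, we write $x_{(1)}\ge x_{(2)}\ge\cdots$ for their decreasing rearrangement, padded with zeros.

\begin{theorem}\label{thm:finite}
Let $2\le|\cA|<\infty$.
\begin{enumerate}
\item[(a)] Let $b^*$ be the infimum of the numbers $b$ for which there are $\rho_s\ge0$ with $\sum_s\rho_s\le b$ and
\begin{equation}\label{eq:entry}
|\pi(a|\hat s)-\pi(a|s)|\le\rho_s\,\pi(a|s)+b\sqrt{\frac{\pi(a|s)}H}+\frac bH
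\qquad\text{for all } s,\ \hat s\in B(s),\ a .
\end{equation}
Then $b^*/2\le\Lambda(\pi)\le3|\cA|\,b^*$.
\item[(b)] Let $\delta_s=\max_{\hat s\in B(s)}\TV(\pi_s,\pi_{\hat s})$ and $U=\sum_{j=1}^N\delta_{(j)}$. Then $\Lambda(\pi)\ge U$. If $\pi(a|s)\ge\pi_{\min}>0$ for all $s$ and $a$, then also $\Lambda(\pi)\le4U/\pi_{\min}$.
\end{enumerate}
\end{theorem}

For a fixed number of actions, the worst-case loss is therefore small if and only if \eqref{eq:entry} holds with a small $b$. Part (b) shows how the states should be aggregated when every action is explored. The maximum over states, as in \eqref{eq:old}, can underestimate $U$ by a factor of $N$. The sum over all states can overestimate it by a factor of $|\cS|/N$.

\subsection{Continuous Action Sets: A Case Study on Gaussian Policies}

The PPO agents of~\cite{zhang} use $\pi_s=\mathcal N(\mu_s,\Sigma)$ with a common positive definite covariance. Their regularizer is the sum of $\theta_s^2/2$ over sampled states, where
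\[
\theta_s=\max_{\hat s\in B(s)}\|\Sigma^{-1/2}(\mu_{\hat s}-\mu_s)\|_2 .
\]
The worst-case loss is governed by a sorted $\ell_1$ norm of the same numbers.

\begin{theorem}\label{thm:gauss}
For these policies, up to universal constant factors in both directions,
\[
L(\pi)\asymp\min\Big\{1,\ \sum_{j=1}^{N}\theta_{(j)}\sqrt{\log(eN/j)}\Big\}.
\]
\end{theorem}

\subsection{Near-Optimal Policies}

A trained policy is usually close to optimal in its own environment, and this could rule out the hard instances. For $0<\varepsilon\le1$, define $L_\varepsilon(\pi)$ as $L(\pi)$, but only over environments whose optimal clean value $V^*$ satisfies $V^*(s)-V_\pi(s)\le\varepsilon H$ for all $s$. Let
\[
\Xi_\varepsilon(\pi)=H\sup\big\{\pi_{\hat s}f-\pi_sf:\ s\in\cS,\ \hat s\in B(s),\ f\text{ a test with }\pi_sf\le\varepsilon/H\big\}.
\]

\begin{theorem}\label{thm:near}
If $3\le|\cS|<\infty$ and $\Lambda(\pi)\le1/2$, then
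\[
\frac{\varepsilon\Lambda(\pi)+\Xi_\varepsilon(\pi)}{38}\ \le\ L_\varepsilon(\pi)\ \le\ 2\varepsilon\Lambda(\pi)+4\,\Xi_\varepsilon(\pi).
\]
\end{theorem}

Near-optimality thus scales the loss by $\varepsilon$, except for the part caused by actions that the clean policy takes with probability at most $\varepsilon/H$.

\section{Comparison with Earlier Bounds}

\paragraph{A Separation}
Let $\cS=\{0,\dots,n\}$ with $n\ge2$, and let $B(j)=\{0,j\}$. Take $\pi_0=\mathcal N(0,1)$ and $\pi_j=\mathcal N(\theta/j^2,1)$ for $j\ge1$, where $0<\theta\le1$. The bounds on $L(\pi)$ have the following orders, uniformly in $n$.

\begin{center}
\begin{tabular}{ll}
\toprule
Method & Bound on $L(\pi)$\\
\midrule
Total variation \cite{zhang,andam,lobel} & $\min\{1,H\theta\}$\\
KL or Hellinger & $\min\{1,\sqrt H\,\theta\}$\\
Relative error & none (unbounded likelihood ratio)\\
Theorem~\ref{thm:gauss} (upper and lower) & $\min\{1,\sqrt{\log(eH)}\,\theta\}$\\
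\bottomrule
\end{tabular}
\end{center}

At $\theta=H^{-1/2}$ the earlier bounds allow a constant normalized loss, whereas the true worst case has order $\sqrt{\log(eH)/H}$.

\paragraph{Limitations}
We have not optimized the constant $33$. On policies for which an earlier bound already has the right order, that bound may have a better constant; for~\cite{lobel} the advantage is at most a factor of $2$. Our lower bounds range over all environments, as \eqref{eq:old} does, so assumptions such as smooth dynamics or fast mixing can give smaller losses. We make no empirical claims about training with $\Lambda$ as a regularizer.

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds of the characterization.
\item Appendix~\ref{app:cases} evaluates $\Lambda$ in the special cases.
\item Appendix~\ref{app:near} treats near-optimal policies.
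\end{itemize}

\section{Proof of the Upper Bound}\label{app:upper}

Fix an environment and an initial state $s_0$. Put $v=V_\pi/H$ and $\tau=Hd_{s_0}$, a measure of total mass $H$. For bounded measurable $u:\cS\to\mathbb R$, let $Ku(s)$ be the expectation of $u(s')$ after one step of the clean policy from $s$, and let
\[
(\cT u)_s(a)=\E_{s'\sim p(\cdot|s,a)}\big[(1-\gamma)R(s,a,s')+\gamma u(s')\big].
\]
Summing a telescoping series gives
\begin{equation}\label{eq:tele}
u(s_0)=\int(u-\gamma Ku)\,d\tau .
\end{equation}
Applying this to $v-u$, and using $v(s)=\pi_s(\cT v)_s$, gives the performance difference identity
\begin{equation}\label{eq:pd}
v(s_0)-u(s_0)=\int\big[\pi_s(\cT u)_s-u(s)\big]\,\tau(ds).
\end{equation}

\begin{lemma}[Fluctuation bounds]\label{lem:fluct}
Let $u:\cS\to[0,1]$ be measurable and $z_s=(\cT u)_s$. Suppose that $u(s)\le\pi_sz_s$ for all $s$. Then
\[
\int\Var_{\pi_s}(z_s)\,\tau(ds)\le1,
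\qquad
\tau(\{s\})\,m_{\pi_s}(z_s)\le1\quad\text{for every }s.
\]
Consequently, for every adversary $\nu$ and all $(\kappa_s)\ge0$ and $\lambda\ge0$,
\begin{equation}\label{eq:key}
\int(\pi_sz_s-\pi_{\nu(s)}z_s)_+\,\tau(ds)\le\sum_s\kappa_s+\lambda+\int D_s(\kappa_s,\lambda)\,\tau(ds).
\end{equation}
\end{lemma}

\begin{proof}
Let $F:[0,1]\to[0,1]$ be convex and nondecreasing, and put $J_F(s)=\pi_sF(z_s)-F(\pi_sz_s)\ge0$. Jensen's inequality and $F\le1$ give
\[
\pi_sF(z_s)\le(1-\gamma)+\gamma K(F\circ u)(s).
\]
Monotonicity gives $F(\pi_sz_s)\ge F(u(s))$. By \eqref{eq:tele} applied to $F\circ u$,
\[
\int J_F\,d\tau\le1-F(u(s_0))\le1 .
\]
The choice $F(x)=x^2$ proves the first claim. For the second, fix $s$ and take $F(x)=(x-\pi_sz_s)_+$. Then $J_F(s)=m_{\pi_s}(z_s)$, and $J_F\ge0$ at all other states.

Each $z_s$ is a test, so Definition~\ref{def:pen} gives
\[
(\pi_sz_s-\pi_{\nu(s)}z_s)_+\le\kappa_s\,m_{\pi_s}(z_s)+\lambda\Var_{\pi_s}(z_s)+D_s(\kappa_s,\lambda).
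\]
We may assume $\sum_s\kappa_s<\infty$, so that $\kappa$ has countable support. Integrating against $\tau$ proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the equation
\begin{equation}\label{eq:u}
u(s)=\min\{\pi_s(\cT u)_s,\ \pi_{\nu(s)}(\cT u)_s\}.
\end{equation}
Its right side is a $\gamma$-contraction in the supremum norm on the measurable functions $\cS\to[0,1]$, so it has a solution $u$ in that class. Put $z_s=(\cT u)_s$.

Iterating the inequality $u(s)\le\pi_{\nu(s)}(\cT u)_s$ shows that $u\le\tilde V_{\pi\circ\nu}/H$. Also,
\[
\pi_sz_s-u(s)=(\pi_sz_s-\pi_{\nu(s)}z_s)_+\ge0,
\]
so Lemma~\ref{lem:fluct} applies. The normalized loss at $s_0$ is at most $v(s_0)-u(s_0)$, which by \eqref{eq:pd} equals the left side of \eqref{eq:key}.
\end{proof}

\section{Proof of the Characterization}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
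The upper bound follows from Theorem~\ref{thm:upper} and $L(\pi)\le1$. For the lower bound, assume $\Lambda>0$ and fix $0<\lambda<\Lambda/5$.

\medskip\noindent\textbf{Step 1: selecting states and tests.}
Let
\[
\kappa_s^*=\inf\{\kappa\ge0:\ D_s(\kappa,\lambda)\le\lambda/H\}\in[0,\infty].
\]
By continuity, the infimum is attained when it is finite. If $\sum_s\kappa_s^*\le3\lambda$, then \eqref{eq:Lambda} gives $\Lambda\le5\lambda$, a contradiction. Hence some finite set of at least three states has $\sum\kappa_s^*>3\lambda$.

Remove from this set two states with the smallest values of $\kappa^*$, and call them $\bot$ and $\top$. The remaining states carry at least a third of the sum, so their sum exceeds $\lambda$. Among them, label those with $\kappa^*>0$ as $1,\dots,k$. We can choose weights $w_i>0$ with $\sum_iw_i=1$ and $\lambda w_i<\kappa_i^*$.

Then $D_i(\lambda w_i,\lambda)>\lambda/H$. Thus there are a state $\hat s_i\in B(i)$ and a test $f_i$ with
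\begin{equation}\label{eq:witness}
P_if_i-Q_if_i\ge\lambda\Big(w_im_i+\sigma_i^2+\frac1H\Big),
\end{equation}
where $P_i=\pi_i$, $Q_i=\pi_{\hat s_i}$, $m_i=m_{P_i}(f_i)$ and $\sigma_i^2=\Var_{P_i}(f_i)$. The adversary sets $\nu(i)=\hat s_i$ and leaves all other states unchanged.

\medskip\noindent\textbf{Step 2: the environment.}
Fix parameters $0<\eta\le1/3$ and $0<\ell\le3\eta^2$. Divide $[\eta,\eta+\ell]$, from left to right, into intervals $I_1,\dots,I_k$ of lengths $\ell w_1,\dots,\ell w_k$. Place state $i$ at the midpoint $x_i$ of $I_i$, place $\bot$ at $0$, and place $\top$ at $1$. We call these $k+2$ positions the \emph{grid}. Note that
\[
\bar x:=\sum_iw_ix_i=\eta+\ell/2 .
\]
Define
\[
z_i(a)=x_i+\eta\big(f_i(a)-Q_if_i\big).
\]
This lies in $[0,1]$, because $x_i\ge\eta$ and $2\eta+\ell\le1$.

Action $a$ in state $i$ earns reward $z_i(a)$. The next state is one of the two consecutive grid points enclosing $z_i(a)$, with probabilities chosen so that its expected position is $z_i(a)$. All other states are absorbing, with reward $1$ at $\top$ and reward $0$ elsewhere.

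Let $u$ be the position of a state on the grid, and $0$ off the grid. Then $(\cT u)_i=z_i$ and $Q_iz_i=x_i$, while $\cT u=u$ at the absorbing states. Thus $u$ solves the Bellman equation of the attacked policy, and $u=\tilde V_{\pi\circ\nu}/H$.

Start from state $1$ and write $\tau_i=\tau(\{i\})$. By \eqref{eq:pd}, the normalized loss is
\begin{equation}\label{eq:G}
G=\sum_{i=1}^k\tau_ig_i,
\qquad
g_i:=P_iz_i-x_i=\eta(P_if_i-Q_if_i)>0 .
\end{equation}

\medskip\noindent\textbf{Step 3: a potential function.}
For $x\in[0,1]$, let
\[
W(x)=\sum_jw_j\big[x(1-x_j)-(x-x_j)_+\big]
=\sum_jw_j\min\{x,x_j\}\big(1-\max\{x,x_j\}\big).
\]
Then $0\le W\le1/4$ and $W(0)=W(1)=0$. The function $W$ is affine between consecutive grid points, and all its slopes are at least $-\bar x$. Since $x_1$ is the smallest of the $x_j$, we have $W(x_1)=x_1(1-\bar x)\ge\eta(1-\bar x)$.

Because $W$ is affine between grid points, its expectation at the next state, given $(i,a)$, is exactly $W(z_i(a))$. Applying \eqref{eq:tele} to $W\circ u$ gives
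\begin{equation}\label{eq:W}
\eta(1-\bar x)\le\sum_i\tau_i\big[W(x_i)-\gamma P_iW(z_i)\big].
\end{equation}

\medskip\noindent\textbf{Step 4: comparing each term of \eqref{eq:W} with $g_i$.}
Put $Y_i=z_i-g_i=x_i+\eta(f_i-P_if_i)$. It takes values in $[0,1]$ and has mean $x_i$ under $P_i$. The slope bound gives $W(z_i)\ge W(Y_i)-\bar xg_i$. Together with $W\le1/4$, this yields
\begin{equation}\label{eq:term}
W(x_i)-\gamma P_iW(z_i)\le\frac1{4H}+\bar xg_i+W(x_i)-P_iW(Y_i).
\end{equation}
The linear part of $W$ cancels in the last difference, so
\[
W(x_i)-P_iW(Y_i)=\sum_jw_j\psi_i(x_j),
\qquad
\psi_i(y):=P_i(Y_i-y)_+-(x_i-y)_+ .
\]
We have $\psi_i(y)=P_i(Y_i-y)_+$ for $y\ge x_i$, and $\psi_i(y)=P_i(y-Y_i)_+$ for $y\le x_i$. Hence $\psi_i$ is nonnegative and does not increase as $y$ moves away from $x_i$. Moreover,
\[
\psi_i(x_i)=\eta m_i,
\qquad
\int_{\mathbb R}\psi_i(y)\,dy=\tfrac12P_i(Y_i-x_i)^2=\tfrac12\eta^2\sigma_i^2 .
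\]

For $j\ne i$, one half of $I_j$ lies between $x_j$ and $x_i$. This half has length $\ell w_j/2$, and $\psi_i\ge\psi_i(x_j)$ on it. These halves have disjoint interiors, so
\[
\sum_{j\ne i}w_j\psi_i(x_j)\le\frac2\ell\int_{\mathbb R}\psi_i(y)\,dy=\frac{\eta^2}\ell\sigma_i^2 .
\]
We substitute into \eqref{eq:term}, use $\eta^2/\ell\ge1/3\ge\max\{\eta,1/4\}$, and then apply \eqref{eq:witness}:
\[
W(x_i)-\gamma P_iW(z_i)
\le\bar xg_i+\frac{\eta^2}\ell\Big(w_im_i+\sigma_i^2+\frac1H\Big)
\le\Big(\bar x+\frac{\eta}{\ell\lambda}\Big)g_i .
\]
By \eqref{eq:G} and \eqref{eq:W},
\begin{equation}\label{eq:final}
L(\pi)\ge G\ge\frac{\eta(1-\bar x)}{\bar x+\eta/(\ell\lambda)} .
\end{equation}

\medskip\noindent\textbf{Step 5: choosing the parameters.}
With $\eta=\ell=1/3$ we have $\bar x=1/2$, and \eqref{eq:final} gives $L(\pi)\ge\lambda/(3\lambda+6)$. Letting $\lambda\uparrow\Lambda/5$ gives
\[
L(\pi)\ge\frac{\Lambda}{3\Lambda+30}\ge\frac{\min\{1,\Lambda\}}{33}.
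\]
The bound $1-6\Lambda^{-1/3}$ is trivial for $\Lambda\le216$. Otherwise take $27\le\lambda<\Lambda/5$, $\eta=\lambda^{-1/3}$ and $\ell=\eta^2$. Then \eqref{eq:final} gives
\[
L(\pi)\ge\frac{1-\eta-\eta^2/2}{1+3\eta/2}\ge1-3\eta .
\]
Let $\lambda\uparrow\Lambda/5$ and use $3\cdot5^{1/3}<6$.
\end{proof}

\section{Proofs for the Special Cases}\label{app:cases}

Upper bounds on $\Lambda$ will come from splitting the likelihood ratio.

\begin{lemma}\label{lem:split}
Suppose that $Q\ll P$ and $dQ/dP-1=r_1+r_2$ with $|r_1|\le\kappa/2$. Then $D_{\kappa,\lambda}(P,Q)\le Pr_2^2/(4\lambda)$ for $\lambda>0$. If $r_2=0$, then $D_{\kappa,0}(P,Q)=0$.
\end{lemma}

\begin{proof}
For every test $f$, the Cauchy--Schwarz inequality gives
\[
Pf-Qf=-P\big[(r_1+r_2)(f-Pf)\big]\le\kappa\,m_P(f)+\sqrt{Pr_2^2\cdot\Var_P(f)}.
\]
The square root is at most $\lambda\Var_P(f)+Pr_2^2/(4\lambda)$, and it vanishes if $r_2=0$.
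\end{proof}

Lower bounds on $\Lambda$ will come from scaled indicators. Fix $(\kappa_s)$ and $\lambda$, and put $D^*=\sup_sD_s(\kappa_s,\lambda)$. For an event $E\subseteq\cA$ and $0<c\le1$, both tests $c\mathbf 1_E$ and $c\mathbf 1_{\cA\setminus E}$ have $m_P\le cP(E)$ and $\Var_P\le c^2P(E)$. Hence, for $\hat s\in B(s)$,
\begin{equation}\label{eq:event}
|\pi_{\hat s}(E)-\pi_s(E)|\le\kappa_s\pi_s(E)+\lambda c\,\pi_s(E)+D^*/c .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
For (a), set all penalties to zero. For (c), apply Lemma~\ref{lem:split} with $\kappa_s=2\rho_s$ and $\lambda=0$.

For (b), we may assume $h>0$. Let $\mathsf p,\mathsf q$ be densities of $P=\pi_s$ and $Q=\pi_{\hat s}$ with respect to $P+Q$. Integrate the identity
\[
\mathsf p-\mathsf q=2\sqrt{\mathsf p}\,(\sqrt{\mathsf p}-\sqrt{\mathsf q})-(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2
\]
against $f-Pf$. This gives $Pf-Qf\le2h\sqrt{\Var_P(f)}+h^2$, so $D_s(0,\lambda)\le h^2/\lambda+h^2$. Take $\kappa_s=0$ and $\lambda=\sqrt H\,h$.
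\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) Let $(\kappa_s),\lambda$ have objective value $b$ in \eqref{eq:Lambda}. Then $\sum_s\kappa_s\le b$, $\lambda\le b$ and $D^*\le b/H$. Put $x=\pi(a|s)$, and apply \eqref{eq:event} with $E=\{a\}$ and $c=1/\max\{1,\sqrt{Hx}\}$. Its right side is at most $\kappa_sx+2b\sqrt{x/H}+b/H$. Thus $b^*\le2b$, and so $b^*\le2\Lambda$.

Conversely, suppose that \eqref{eq:entry} holds. For $P=\pi_s$, $Q=\pi_{\hat s}$ and any test $f$,
\begin{align*}
Pf-Qf&\le\sum_a|P(a)-Q(a)|\,|f(a)-Pf|\\
&\le2\rho_sm_P(f)+b\sum_a\sqrt{P(a)/H}\,|f(a)-Pf|+\frac{b|\cA|}H\\
&\le2\rho_sm_P(f)+b\Var_P(f)+\frac{5b|\cA|}{4H}.
\end{align*}
Taking $\kappa_s=2\rho_s$ and $\lambda=b$ gives $\Lambda\le(3+\frac54|\cA|)b\le3|\cA|b$.

(b) Apply \eqref{eq:event} with $c=1/N$ to a perturbation and an event attaining $\delta_s$. This gives $\delta_s\le\kappa_s+\lambda/N+ND^*$. Sum over the states of rank at most $N$ and use $N^2\le H$. The result is $U\le\sum_s\kappa_s+\lambda+HD^*$, so $U\le\Lambda$.

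For the upper bound, the function $r=d\pi_{\hat s}/d\pi_s-1$ satisfies $|r|\le\delta_s/\pi_{\min}$ and $\pi_s|r|\le2\delta_s$. Hence $\pi_sr^2\le2\delta_s^2/\pi_{\min}$. At states of rank at most $N$, use Lemma~\ref{lem:split} with $r_1=r$ and $\kappa_s=2\delta_s/\pi_{\min}$. At the other states, where $\delta_s\le U/N$, use it with $r_2=r$ and $\kappa_s=0$. Optimizing over $\lambda$ gives
\[
\Lambda\le\frac{2U}{\pi_{\min}}+\sqrt{\frac{2H}{\pi_{\min}}}\,\frac UN\le\frac{4U}{\pi_{\min}},
\]
because $\sqrt H\le2N$ and $\pi_{\min}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $\omega_j=\sqrt{\log(eN/j)}\ge1$ and $U=\sum_{j\le N}\omega_j\theta_{(j)}$. By Theorem~\ref{thm:main}, it suffices to show that $\min\{1,\Lambda\}\asymp\min\{1,U\}$. The case $U=0$ is trivial. Below, $C$ denotes universal constants.

Consider a pair $P=\pi_s$, $Q=\pi_{\hat s}$ with $\vartheta=\|\Sigma^{-1/2}(\mu_{\hat s}-\mu_s)\|_2>0$. Then $dQ/dP=\exp(\vartheta Z-\vartheta^2/2)$, where the statistic $Z$ has law $\mathcal N(0,1)$ under $P$ and $\mathcal N(\vartheta,1)$ under $Q$.

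\emph{Upper bound.} We may assume $U\le1$. The terms of $U$ are nonincreasing, so $\omega_j\theta_{(j)}\le U/j\le1$. From $|e^x-1|\le|x|e^{|x|}$, the function $r=dQ/dP-1$ satisfies
\[
|r|\le\theta_s(|Z|+1)e^{\theta_s(|Z|+1)},
\qquad
(Pr^4)^{1/2}\le C\theta_s^2 .
\]
At the state of rank $j\le N$, let $r_1=r\mathbf 1\{|Z|\le3\omega_j\}$ and $\kappa_s=8e^4\omega_j\theta_{(j)}$. Then $|r_1|\le\kappa_s/2$. By Cauchy--Schwarz and the Gaussian tail bound, $r_2=r-r_1$ satisfies
\[
Pr_2^2\le C\theta_{(j)}^2e^{-9\omega_j^2/4}\le C\theta_{(j)}^2(j/N)^2\le CU^2/N^2 .
\]
At the other states take $\kappa_s=0$ and $r_2=r$. There too, $Pr_2^2\le C\theta_{(N)}^2\le CU^2/N^2$. Lemma~\ref{lem:split} with $\lambda=U$, together with $H\le4N^2$, gives $\Lambda\le CU$.

\emph{Lower bound.} Consider the state $s$ of rank $j\le N$, with $\theta_{(j)}>0$, and a perturbation attaining $\theta_{(j)}$. Let $E=\{Z>\omega_j\}$, $\alpha_j=P(E)$ and $\theta_j'=\min\{1,\theta_{(j)}\}$. With $\varphi$ the standard normal density,
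\[
Q(E)-P(E)\ge\int_{\omega_j-\theta_j'}^{\omega_j}\varphi(x)\,dx\ge\theta_j'\varphi(\omega_j)\ge\theta_j'\omega_j\alpha_j .
\]
Also $\alpha_j\ge\varphi(\omega_j+1)\ge e^{-\omega_j^2-1}/\sqrt{2\pi}\ge j/(CN)$. Apply \eqref{eq:event} with $c=(jN)^{-1/2}$ and divide by $\alpha_j$:
\[
\omega_j\theta_j'\le\kappa_s+\frac{\lambda}{\sqrt{jN}}+\frac{CN^{3/2}D^*}{\sqrt j}.
\]
Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, summing over $j$ gives
\[
\min\{1,U\}\le\sum_{j\le N}\omega_j\theta_j'\le\sum_s\kappa_s+2\lambda+CHD^*.
\]
Taking the infimum over the penalties shows that $\min\{1,U\}\le C\Lambda$.
\end{proof}

\section{Proof for Near-Optimal Policies}\label{app:near}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Write $\Lambda=\Lambda(\pi)$ and $\Xi=\Xi_\varepsilon(\pi)$.

\emph{Upper bound.} Fix an admissible environment and an adversary $\nu$. Let $u$ solve \eqref{eq:u}, and put $z_s=(\cT u)_s$, $v^*=V^*/H$ and $G=\max_s(v(s)-u(s))\ge0$. It suffices to bound $G$. Choose $s_0$ attaining this maximum. Define
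\[
f_s=v^*(s)-(\cT v^*)_s,
\qquad
\Delta=v^*-u,
\qquad
y_s(a)=\gamma\,\E[\Delta(s')\mid s,a].
\]
By the Bellman optimality equation, $f_s$ is a test. We have $0\le\Delta\le b:=\varepsilon+G$ and $z_s=v^*(s)-f_s-y_s$. By \eqref{eq:pd},
\begin{equation}\label{eq:two}
G\le\int(\pi_{\nu(s)}f_s-\pi_sf_s)_+\,\tau(ds)+\int(\pi_{\nu(s)}y_s-\pi_sy_s)_+\,\tau(ds).
\end{equation}

The test $f_s/(1+H\pi_sf_s/\varepsilon)$ has $\pi_s$-mean at most $\varepsilon/H$. Thus the first integrand is at most $\Xi\,(1/H+\pi_sf_s/\varepsilon)$. Identity \eqref{eq:pd}, applied to $v^*$, gives $\int\pi_sf_s\,\tau(ds)=v^*(s_0)-v(s_0)\le\varepsilon$. So the first integral is at most $2\Xi$.

For the second integral, keep the transitions and replace the reward by the constant $1$. This leaves $\tau$ unchanged. In the new environment, the function $u'=1-\Delta/b$ takes values in $[0,1]$ and has $z'_s:=(\cT u')_s=1-y_s/b$. The inequality $u(s)\le\pi_sz_s$ gives $\Delta(s)\ge\pi_sy_s$, that is, $u'(s)\le\pi_sz'_s$. Hence \eqref{eq:key} applies to $u'$ and bounds the second integral by $b\Lambda$.

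Now \eqref{eq:two} gives $G\le2\Xi+(\varepsilon+G)\Lambda$. Since $\Lambda\le1/2$, we obtain $G\le4\Xi+2\varepsilon\Lambda$.

\emph{Lower bound.} Multiplying all rewards by $\varepsilon$ makes any environment admissible. By Theorem~\ref{thm:main}, $L_\varepsilon(\pi)\ge\varepsilon\Lambda/33$.

Next fix $s$, $\hat s\in B(s)$ and a test $f$ with $\alpha:=\pi_sf\le\varepsilon/H$ and $\alpha':=\pi_{\hat s}f\ge\alpha$. Put $x=H(\alpha'-\alpha)$. The test $1-f$ has $m_{\pi_s}\le\alpha$ and $\Var_{\pi_s}\le\alpha$. Therefore $x\le\kappa_s+\lambda+HD_s(\kappa_s,\lambda)$ for all penalties, and so $x\le\Lambda\le1/2$.

Define an environment as follows. In state $s$, action $a$ earns $1-f(a)$, moves to a fixed different state with probability $f(a)$, and otherwise stays at $s$. All other states are absorbing with reward $0$. Solving the Bellman equation at $s$ gives
\[
v(s)=1-\frac{H\alpha}{1+\gamma H\alpha}\ge1-\varepsilon,
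\]
so the environment is admissible. Under the attack $\nu(s)=\hat s$, the same formula holds with $\alpha'$ in place of $\alpha$. Since $H\alpha\le1$ and $H\alpha'\le3/2$, the normalized loss is
\[
\frac{x}{(1+\gamma H\alpha)(1+\gamma H\alpha')}\ge\frac x5 .
\]
Taking the supremum gives $L_\varepsilon(\pi)\ge\Xi/5$. Together, the two lower bounds give $\varepsilon\Lambda+\Xi\le38\,L_\varepsilon(\pi)$.
\end{proof}

\end{document}
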